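# A Short Proof of the Transition Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Pearl characterized the causal diagrams that cannot be told apart by a sequence of local mechanism changes. We give a short, self-contained proof of their theorem, based on the sets that consist of a variable and some of its parents. Sufficiency comes from regrouping one product, and necessity from one explicit family of distributions. The proof uses neither d-separation nor edge reversals, and it allows zero probabilities. The Verma–Pearl criterion for two diagrams to generate the same distributions is not assumed, and is obtained as a special case.

## 1 Introduction

A single distribution does not usually determine the causal diagram that produced it. Two diagrams generate the same distributions exactly when they agree on skeleton and v-structures [Verma and Pearl, 1990, Frydenberg, 1990]. More can be learned when the mechanisms of some known variables change. The main theorem of [Tian and Pearl, 2001] (Theorem 3, with Theorem 2 as the case of one change) says how much more: the diagrams that remain indistinguishable are those that also agree on the parents of the changed variables.

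The original proof invokes the Verma–Pearl criterion, which carries most of the difficulty. The extension to simultaneous changes in [Yang et al., 2018] applies that criterion to an augmented diagram, and also needs d-separation, an interventional Markov property, and positive densities. The most elementary complete route we know is through covered edges [Chickering, 1995, Kočka et al., 2001], which have been adapted to interventions in, for example, [Mascaro and Castelletti, 2023]. On that route one finds a covered edge on which the two diagrams disagree, shows that reversing it preserves acyclicity and v-structures, transfers the parameters by Bayes' rule, and iterates. Necessity is then argued separately for adjacencies, v-structures, and parents of changed variables.

We compare the two diagrams directly, with no diagrams in between. Each conditional probability splits into factors, one for every set consisting of the variable and some of its parents. Equivalent diagrams have the same factors and only group them differently. All the graph theory needed is one paragraph (Lemma 1). For necessity, we perturb the uniform distribution on one set of variables at a time, and a single formula, Eq. (4), yields all three conditions.

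The ingredients have their origin in the algebraic study of Bayesian networks. The sets we use form the support of the *characteristic imset* [Hemmecke et al., 2010], and are called *parametrizing sets* in [Hu and Evans, 2020]. Lemma 2 is a multiplicative form of the Möbius relation between that imset and the standard imset of [Studený, 2005]; see also [Andrews et al., 2022]. The statement of Lemma 1 is in [Hemmecke et al., 2010, Theorem 3.7 and Corollary 3.8]. Its harder half is deduced there from the Verma–Pearl criterion, and can also be obtained by induction from their Lemma 3.9. Our direct argument shares its choice of a terminal node with that lemma and with [Kočka et al., 2001]. Interactions near the uniform distribution are used to separate models in [Evans, 2018]. Imsets for interventions are studied in [Hollering et al., 2024], where the equivalence theorem is taken as given. Our contribution is to derive that theorem from these ideas, and everything we use is proved below.

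## 2 Causal Models and Transition Sequences

Let $V$ be a finite set of variables, where each $X \in V$ has a finite number $r_X \ge 2$ of states. We write $v$ for a joint state and $v_A$ for its restriction to $A \subseteq V$. A *causal diagram* is a DAG $G$ over $V$. The parents of $X$ form the set $Pa_X^G$, and its *family* is $Fa_X^G = Pa_X^G \cup \{X\}$. We drop the superscript when the diagram is clear. The *skeleton* is the set of adjacent pairs, and a *v-structure* is a configuration $X \to Y \leftarrow Z$ with $X$ and $Z$ distinct and nonadjacent.

A *causal model* on $G$ assigns to every $X$ a conditional probability table $\theta_X(x|pa_X)$, in which zeros are allowed. The model *generates*

$$P(v) = \prod_{X \in V} \theta_X(x|pa_X), \qquad (1)$$

and we then also say that $G$ generates $P$. Summing out variables in reverse topological order shows that $P$ has total mass one, and that its marginal on an initial segment of the order is the product of the tables of that segment. It follows that

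$$P(x|pa_X) = \theta_X(x|pa_X) \quad \text{whenever } P(pa_X) > 0. \qquad (2)$$

**Definition 1 (Compatibility)** *A transition pair $(P, P')$ at $X$ is compatible with $G$ if $P$ and $P'$ are generated by two models on $G$ whose tables differ at $X$ and nowhere else. Let $F = (X_1, \ldots, X_k)$ be a sequence of variables, called focal, with repetitions allowed. A transition sequence (TS) $(P^0, \ldots, P^k)$ is compatible with $G$ if $G$ generates $P^0$ and each pair $(P^{j-1}, P^j)$ at $X_j$ is compatible with $G$.*

**Definition 2 (Transition Equivalence)** *Two causal diagrams are $F$-transition equivalent if the same TS's with focal sequence $F$ are compatible with both.*

These are the notions of [Tian and Pearl, 2001], with $k = 0$ admitted. The definition of equivalence is worded there as one inclusion, but has to be read symmetrically, since every TS compatible with the empty diagram is compatible with all diagrams.

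## 3 Headed Sets

In this section, we restate the condition on skeletons and v-structures in a form that can be applied to products.

**Definition 3 (Head)** *A variable $X$ heads a set $S \subseteq V$ in $G$ if $X \in S \subseteq Fa_X^G$. A set is headed in $G$ if some variable heads it.*

Thus $X$ heads exactly the subsets of $Fa_X$ that are not subsets of $Pa_X$. A set has at most one head, because two heads would be parents of each other.

**Lemma 1** *Two causal diagrams $G$ and $H$ have the same headed sets if and only if they have the same skeleton and v-structures.*

*Proof:* A pair is headed exactly when it is adjacent. If $X$ and $Z$ are nonadjacent, a triple $\{X, Y, Z\}$ is headed exactly when $X \to Y \leftarrow Z$. So the headed sets determine the skeleton and v-structures.

Conversely, let $X$ head $S$ in $G$, and let $Y$ be the last member of $S$ in a topological order of $H$. Then $Y$ heads $S$ in $H$ unless some other $Z \in S$ is nonadjacent to $Y$. In that case neither $Y$ nor $Z$ is $X$, which is adjacent to all other members of $S$. So $Y \to X \leftarrow Z$ is a v-structure of $G$, hence of $H$, contradicting the choice of $Y$. The same holds with $G$ and $H$ exchanged. □

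**Lemma 2** *If $G$ and $H$ have the same headed sets, then for every positive function $q$ on the subsets of $V$,*

$$\prod_{X \in V} \frac{q(Fa_X^G)}{q(Pa_X^G)} = \prod_{X \in V} \frac{q(Fa_X^H)}{q(Pa_X^H)}.$$

*Proof:* Define positive numbers $\phi(A)$, in order of increasing $|A|$, by $q(A) = \prod_{S \subseteq A} \phi(S)$. In any diagram, $q(Fa_X)/q(Pa_X)$ is the product of $\phi(S)$ over the sets that $X$ heads. So both sides equal the product of $\phi(S)$ over all headed sets. □

## 4 Equivalence of Causal Diagrams

**Theorem 1 (Transition Sequence Equivalence)** *Causal diagrams $G$ and $H$ are $F$-transition equivalent if and only if they share their skeleton and v-structures and $Pa_X^G = Pa_X^H$ for every $X$ in $F$* [Tian and Pearl, 2001].

### 4.1 Sufficiency

*Proof:* Assume the graphical conditions. By Lemma 1, $G$ and $H$ have the same headed sets. We claim that, given tables $\theta_X$ on $G$ for the non-focal variables, there are tables $\eta_X$ on $H$ such that

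$$\prod_{X \notin F} \theta_X(x|pa_X^G) = \prod_{X \notin F} \eta_X(x|pa_X^H) \quad \text{for all } v. \qquad (3)$$

Give the focal variables the uniform tables $1/r_X$, and let $Q$ be generated by the resulting model on $G$. For every $X \in V$ put $\eta_X(x|pa_X^H) = Q(x|pa_X^H)$, using $1/r_X$ where $Q(pa_X^H) = 0$. A focal variable has the same parents in both diagrams, so by Eq. (2) its table $\eta_X$ is again uniform.

Fix $v$ with $Q(v) > 0$ and apply Lemma 2 to $q(A) = Q(v_A)$. The left side is $Q(v)$ by Eqs. (1) and (2), and the right side is $\prod_{X \in V} \eta_X(x|pa_X^H)$. So the distribution generated by $\eta$ agrees with $Q$ on the support of $Q$. Both have mass one, so they agree everywhere. Cancelling the uniform tables gives Eq. (3).

By Eq. (3), replacing the non-focal tables $\theta_X$ by $\eta_X$ turns a model on $G$ into a model on $H$ with the same distribution, whatever the focal tables are. The two models behind any transition share their non-focal tables, so we can make the same replacement in both, and they still differ at the focal variable of that transition and nowhere else. Hence every TS compatible with $G$ is compatible with $H$. The reverse inclusion follows by symmetry. □

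### 4.2 Necessity

*Proof:* Let $U$ be the uniform distribution. For each $X$, let $s_X$ be a function equal to $1$ at one state of $X$, to $-1$ at another, and to $0$ at any remaining states. For nonempty $S \subseteq V$ put

$$P_S(v) = U(v)\, w_S(v_S), \qquad w_S(v_S) = 1 + \tfrac12 \prod_{X \in S} s_X(x).$$

Summing over any variable of $S$ cancels the product term. So $P_S$ is a positive distribution, whose marginal on $A$ is $U(v_A)\, w_S(v_S)$ if $S \subseteq A$ and $U(v_A)$ otherwise. Dividing the marginal on $Fa_X$ by the marginal on $Pa_X$ gives, in every diagram,

$$P_S(x|pa_X) = \begin{cases} w_S(v_S)/r_X & \text{if } X \text{ heads } S, \\ 1/r_X & \text{otherwise.} \end{cases} \qquad (4)$$

The product of these tables is $P_S$ if $S$ is headed, and is $U \ne P_S$ if it is not. By Eq. (2), no other tables could generate $P_S$. Therefore *a diagram generates $P_S$ if and only if $S$ is headed in it.*

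Now let $G$ and $H$ be $F$-transition equivalent. Any distribution generated by one of them, and any compatible pair at a focal variable, can be extended to a compatible TS by making arbitrary changes at the remaining steps of $F$. So $G$ and $H$ generate the same distributions and have the same compatible pairs at each focal variable. The first fact gives them the same headed sets, hence the same skeleton and v-structures by Lemma 1.

Finally, let $X$ be focal and take $S = Fa_X^G$. By Eq. (4), the pair $(U, P_S)$ at $X$ is compatible with $G$, hence with $H$. So in $H$ the table of $P_S$ at $X$ is not uniform, and by Eq. (4), $X$ heads $S$ in $H$. This says $Pa_X^G \subseteq Pa_X^H$, and equality follows by symmetry. □

### 4.3 An example

Consider the diagrams

$$\text{(a) } X \to Y \to Z, \qquad \text{(b) } X \leftarrow Y \to Z, \qquad \text{(c) } X \leftarrow Y \leftarrow Z, \qquad \text{(d) } X \to Y \leftarrow Z.$$

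In (a)–(c) the headed sets are the singletons, $\{X, Y\}$ and $\{Y, Z\}$. Diagram (d) also has $\{X, Y, Z\}$, so it alone generates $P_{\{X,Y,Z\}}$. Now let $F = (Z)$. The head of $\{Y, Z\}$ is $Z$ in (a) and (b), and $Y$ in (c). The passage from $U$ to $P_{\{Y,Z\}}$ is therefore a change at $Z$ in (a) and (b), but not in (c). Diagrams (a) and (b) differ only in which non-focal variable heads $\{X, Y\}$, and they remain equivalent.

## 5 Equivalence of Bayesian Scores

Lemma 2 also gives Theorem 7 of [Tian and Pearl, 2001], which is stated there without proof. The marginal likelihood of their BDe_TS metric (their Eq. (12)) is a product with one factor for each variable. The factor of a focal variable depends on the diagram only through that variable's parents. The factor of a non-focal variable $X$ is $q(Fa_X)/q(Pa_X)$, where

$$q(A) = \prod_{a} \frac{\Gamma(\alpha_a + M_a)}{\Gamma(\alpha_a)}. \qquad (5)$$

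Here $a$ ranges over the joint states of $A$, and $M_a$ counts the cases with $A = a$ in the pooled data. The numbers $\alpha_a$ are the marginals of one positive table of prior counts, common to all diagrams.

**Theorem 2 (Likelihood Equivalence)** *$F$-transition equivalent diagrams have the same BDe_TS marginal likelihood.*

*Proof:* By Theorem 1 and Lemma 1, we may apply Lemma 2 to the function in Eq. (5). Focal variables have the same parents in both diagrams, so their ratios cancel from the two sides, leaving equal products of non-focal factors. The focal factors of the likelihood agree for the same reason. □

## 6 Conclusion

The headed sets of a diagram determine which distributions it generates, and a change at a known variable reveals which of these sets that variable heads. This accounts for both directions of the transition equivalence theorem. The case $k = 1$ is the theorem for transition pairs, and the case $k = 0$ is the Verma–Pearl criterion in its distributional form. Since the tables may contain zeros, interventions that fix the value of a variable are covered by the same proof.

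## References

[Andrews et al., 2022] B. Andrews, G. F. Cooper, T. S. Richardson, and P. Spirtes. The m-connecting imset and factorization for ADMG models. arXiv:2207.08963.

[Chickering, 1995] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*, pages 87–98.

[Evans, 2018] R. J. Evans. Model selection and local geometry. arXiv:1801.08364.

[Frydenberg, 1990] M. Frydenberg. The chain graph Markov property. *Scandinavian Journal of Statistics*, 17:333–353.

[Hemmecke et al., 2010] R. Hemmecke, S. Lindner, and M. Studený. Learning restricted Bayesian network structures. arXiv:1011.6664.

[Hollering et al., 2024] B. Hollering, J. Johnson, and L. Solus. Hyperplane representations of interventional characteristic imset polytopes. arXiv:2404.18500.

[Hu and Evans, 2020] Z. Hu and R. J. Evans. Faster algorithms for Markov equivalence. arXiv:2007.02310.

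[Kočka et al., 2001] T. Kočka, R. R. Bouckaert, and M. Studený. On characterizing inclusion of Bayesian networks. In *Proceedings of UAI*. arXiv:1301.2282.

[Mascaro and Castelletti, 2023] A. Mascaro and F. Castelletti. Bayesian causal discovery from unknown general interventions. arXiv:2312.00509.

[Studený, 2005] M. Studený. *Probabilistic Conditional Independence Structures*. Springer.

[Tian and Pearl, 2001] J. Tian and J. Pearl. Causal discovery from changes. In *Proceedings of UAI*, pages 512–521.

[Verma and Pearl, 1990] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of UAI*, pages 220–227.

[Yang et al., 2018] K. D. Yang, A. Katcoff, and C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. In *Proceedings of ICML*. arXiv:1802.06310.
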